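\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\rc}{\mathrm{r}}
\newcommand{\spk}{\mathrm{sp}}
\newcommand{\dw}{d_{\mathrm{w}}}

\begin{document}
\title{Memoryless Bi-Static ISAC at the Edge of the Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahmadipour, Wigger, and Shamai stated two strong converses for finite-alphabet integrated sensing and communication (ISAC), for decoding and sensing error probabilities with $\epsilon+\delta<1$. We study how far they extend. For sensing under a distortion criterion, we consider the line $\epsilon+\delta=1$, with both constraints imposed at every large blocklength. If the distortion constraint is active and above its minimum, and the usual capacity-distortion function is at least an explicit channel constant, we give a single-letter formula for the capacity on this line. It lies strictly between the capacities on the two sides. Without the last condition we give bounds, and we show that a general formula would determine the Shannon capacity of every graph. We also give a channel where feedback increases the capacity at $\epsilon=\delta=1/2$ but nowhere off the line. For sensing under Stein's criterion, we find the rate-exponent region for all asymptotic error levels $\epsilon,\delta<1$, assuming finite divergences. The earlier formula turns out to be valid for all such channels if and only if $2\epsilon+\delta<1$. At $\epsilon=\delta=1/3$, the true rate can be twice the stated one.
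\end{abstract}

\section{Introduction}
In an ISAC system, one waveform carries a message and probes the environment. In the bi-static model of \cite{AWS}, a transmitter (Tx) sends a codeword to a receiver (Rx) over a state-dependent memoryless channel. A radar that knows the codeword uses the echoes to estimate the state sequence or to test its distribution.

The tradeoff between rate and distortion was found in \cite{KCK,AKWC}, and finite-blocklength bounds under an expected-distortion constraint appear in \cite{NWSP}. Tradeoffs between rate and detection exponents were studied in \cite{JW,WuJ,CWEB}. The work \cite{AWS} allows a decoding error probability $\epsilon$ and an excess-distortion or false-alarm probability $\delta$. It states that neither of its two tradeoffs depends on $(\epsilon,\delta)$ as long as $\epsilon+\delta<1$. Sturma and Wigger \cite{SW} extended the distortion result to output feedback, and remarked that better performance is possible when $\epsilon+\delta\ge1$.

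Indeed, if $\epsilon+\delta>1$, some messages can serve only the Rx and the others only the radar, so that the tradeoff disappears. This also works for $\epsilon+\delta=1$ if the constraints need only hold in the limit. It can fail if they must hold at every large blocklength, as in the usual definition of $\epsilon$-capacity.

This paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{th:line} treats the line $\epsilon+\delta=1$ under the latter definition, for an active distortion constraint above its minimum. It gives single-letter bounds on the capacity, which coincide under an explicit rate condition. It also shows that the strong converse survives a margin $1-\epsilon-\delta$ that vanishes subexponentially in the blocklength, but no margin that vanishes exponentially.
\item Theorem~\ref{th:zero} shows that the rate condition cannot be dropped. Up to a known additive constant, every zero-error capacity is the capacity of an ISAC channel on the line.
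\item Theorem~\ref{th:stein} gives the region under Stein's criterion for all $\epsilon,\delta<1$, with the asymptotic constraints of \cite{AWS} and finite divergences. Corollary~\ref{cor} is a counterexample to \cite[Theorem~2 and Corollary~3]{AWS} whenever $\epsilon+\delta<1\le 2\epsilon+\delta$.
\end{itemize}

The closest earlier phenomena occur in channel coding. Ahlswede and Wolfowitz \cite{AW} studied how splitting the message set defeats the average-error strong converse for compound channels, and Theorem~\ref{th:stein} uses this mechanism. Kieffer \cite{Kieffer} studied the $\epsilon$-capacity of binary symmetric averaged channels at its jumps, where exponentially small terms decide the answer. In our problem the mixture is chosen by the code, and the answer is decided by an exponentially small subcode with its own type and rate. Our sensing exponents are counterparts, without a rate limit, of the remote source coding exponents in \cite{WM,WuJ2}. Our decoder combines Csisz\'ar's metric for several codebooks \cite{Csiszar} with stochastic decoding \cite{YAG,Merhav}.

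\textit{Notation:} Alphabets are finite and logarithms are natural. We write $\KL$ for divergence, $I(P,V)$ for the mutual information of input pmf $P$ and channel $V$, and $|u|^+=\max\{u,0\}$. We set $\inf\emptyset=\infty$ and $e^{-\infty}=0$. The standard estimates for types \cite[Chapter~2]{CK} are used freely.

\section{Excess Distortion as a Sensing Measure}
A message is uniform on $\{1,\dots,\M\}$, and the Tx maps message $m$ to a codeword $x^n(m)$. The states $S^n$ are i.i.d.\ with pmf $P_S$, and the memoryless channel $P_{YZ|XS}$ produces $Y^n$ and $Z^n$. The Rx decodes from $Y^n$, with average error probability $\epsilon_n$. The radar forms $\hat S^n$ by an arbitrary function of $(X^n,Z^n)$. For a bounded distortion function $d$ and a level $D$, let
\[
\delta_n=\Pr\Big[\frac1n\sum_{t=1}^n d(\hat S_t,S_t)>D\Big].
\]

\begin{definition}\label{def:line}
Let $\epsilon,\delta\in(0,1)$ and $\rho\in(0,\infty]$. The capacity $C^\rho_{\epsilon,\delta}(D)$ is the supremum of the rates $R$ such that, for every sufficiently large $n$, some code satisfies
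\[
\M\ge e^{nR},\qquad \epsilon_n\le\epsilon-e^{-n\rho},\qquad \delta_n\le\delta-e^{-n\rho}.
\]
For $\rho=\infty$ the constraints are $\epsilon_n\le\epsilon$ and $\delta_n\le\delta$, and we omit the superscript.
\end{definition}

Let $W=P_{Y|X}$, and define
\[
\bar d(P)=\sum_{x,z}P(x)P_{Z|X}(z|x)\min_{\hat s}\E[d(\hat s,S)|x,z],\qquad
C(D)=\max_{P:\,\bar d(P)\le D}I(P,W),\qquad C=\max_P I(P,W).
\]
The minimum $D_{\min}$ of $\bar d$ is attained by a single letter $x_0$. Suppose that $D>D_{\min}$. For $\epsilon+\delta<1$ we have $C_{\epsilon,\delta}(D)=C(D)$ by \cite[Theorem~1]{AWS}. For $\epsilon+\delta>1$ we have $C_{\epsilon,\delta}(D)=C$. To see this, give a fraction $f\in(1-\epsilon,\delta)$ of the messages a good channel code, and send $(x_0,\dots,x_0)$ for the others. The ordinary strong converse excludes larger rates.

To describe the line between these cases we need three channel exponents. With $V$ ranging over the channels $V\ll W$, let
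\begin{align*}
E_\rc(P,r)&=\min_V\big\{\KL(V\|W|P)+|I(P,V)-r|^+\big\},\\
E_\spk(P,r)&=\inf_{V:\,I(P,V)<r}\KL(V\|W|P),\\
K(P,r)&=\min_V\big\{\KL(V\|W|P)+|r-I(P,V)|^+\big\}.
\end{align*}

We also need two sensing exponents. In their definitions, only pairs $(x,z)$ and triples $(x,z,s)$ of positive probability given $x$ are allowed. For a pmf $Q$ of $(X,Z)$, put
\[
\Delta(Q)=\KL(Q_{Z|X}\|P_{Z|X}|Q_X),\qquad
\Lambda(Q)=\sup_{\lambda\ge0}\Big\{\lambda D-\sum_{x,z}Q(x,z)\min_{\hat s}\log\E\big[e^{\lambda d(\hat s,S)}\big|x,z\big]\Big\}.
\]
Let $\dw(P)=\sum_xP(x)\max_z\min_{\hat s}\max_s d(\hat s,s)$ be the distortion that the radar can guarantee. Set $F(P)=\infty$ if $\dw(P)\le D$, and otherwise
\[
F(P)=\min_{Q:\,Q_X=P}\{\Delta(Q)+\Lambda(Q)\}.
\]
Further, let
\begin{equation}\label{eq:G}
G(P)=\min_{\substack{Q_{XZ\hat SS}:\ Q_X=P,\\ \E_Q[d(\hat S,S)]\le D}}
\Big\{\Delta(Q_{XZ})+\KL\big(Q_{S|XZ\hat S}\|P_{S|XZ}\big|Q_{XZ\hat S}\big)\Big\}.
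\end{equation}
Thus $E_\rc$, $E_\spk$, and $F$ are exponents of failure, while $K$ and $G$ are exponents of success.

For $\star\in\{\rc,\spk\}$, call a pair $(P,r)$ \emph{$\star$-admissible} if
\begin{equation}\label{eq:adm}
K(P,r)+G(P)\le E_\star(P,r)+F(P).
\end{equation}
Define
\begin{align*}
\Gamma_\star(R)&=\inf\big\{R-r+K(P,r)+G(P):\ 0\le r\le R,\ (P,r)\text{ is $\star$-admissible}\big\},\\
L_\star(R)&=\min\Big\{\rho,\ \sup_PE_\star(P,R),\ \sup_PF(P)\Big\},\\
R_\star&=\sup\big\{R\ge C(D):\ \Gamma_\star(R)\le L_\star(R)\big\}.
\end{align*}
Finally, let $V_P$ minimize $\KL(V\|W|P)+I(P,V)$, and put
\[
\tilde R(W)=\sup_P\big\{I(P,V_P)-\KL(V_P\|W|P)\big\}.
\]
The expression in braces is the critical rate of $P$ minus the error exponent at that rate.

\begin{theorem}\label{th:line}
Assume $D>D_{\min}$ and $C(D)<C$. Let $\epsilon\in(0,1)$, $\delta=1-\epsilon$, and $\rho\in(0,\infty]$.
\begin{enumerate}
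\item[(a)] We have $C(D)<R_\rc\le C^\rho_{\epsilon,\delta}(D)\le R_\spk$.
\item[(b)] If $C(D)\ge\tilde R(W)$, then
\[
C(D)<C^\rho_{\epsilon,\delta}(D)=R_\rc=R_\spk<C.
\]
In particular, the capacity is then the same at all points of the line.
\item[(c)] Every sequence of codes with $1-\epsilon_n-\delta_n\ge e^{-o(n)}$ satisfies $\varlimsup\frac1n\log\M\le C(D)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:conv} proves the upper bound in (a) and part (c). Section~\ref{sec:ach} proves achievability of $R_\rc$, and Section~\ref{sec:comp} proves the remaining claims. They use the two lemmas below.
\end{IEEEproof}

If $W$ is binary symmetric with crossover probability $0.11$, then $C\approx0.500$ bit and $\tilde R(W)<0.048$ bit (Appendix~\ref{app:bsc}). Part (b) thus covers all values of $C(D)$ from a tenth of $C$ up to $C$, whatever the sensing channel.

The gain over $C(D)$ can be an arbitrarily large factor. Let $R_0=\max_PE_\rc(P,0)$ be the cutoff rate. Since $\max_PE_\rc(P,R)\ge R_0-R$, inequality \eqref{eq:sandwich} below gives $R_\rc\ge(C(D)+R_0)/2$ when $\rho=\sup_PF(P)=\infty$. Consider $Y=Z=SX$ with binary input, uniform binary state, and Hamming distortion. Here $C(D)\to0$ as $D\downarrow0$, whereas $C_{\epsilon,1-\epsilon}(D)\ge R_0/2>0.114$ bit for every $D>0$.

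\begin{lemma}[Channel exponents, cf.\ \cite{DK,CK}]\label{lem:ch}
Consider $e^{nr_n}$ codewords of type $P_n$ with disjoint decoding sets and average probability $c_n$ of correct decoding.
\begin{enumerate}
\item[(a)] Uniformly over all such codes, $c_n\le e^{-n(K(P_n,r_n)-o(1))}$.
\item[(b)] If $(P_n,r_n)\to(P,r)$, then $1-c_n\ge e^{-n(E_\spk(P,r)+o(1))}$.
\item[(c)] $E_\rc$ and $K$ are continuous, and convex in $r$. We have $E_\rc(P,r)=0$ iff $r\ge I(P,W)$, and $K(P,r)=0$ iff $r\le I(P,W)$. Both $K(P,r)$ and $r-K(P,r)$ are nondecreasing in $r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a conditional type $V$, the $V$-shells of all codewords lie in one output type class. By disjointness of the decoding sets, $V$ contributes at most $\exp(-n[\KL(V\|W|P_n)+|r_n-I(P_n,V)|^+])$ to $c_n$. This gives (a).

If $I(P,V)<r$, then by (a), applied to $V$, the error probability over the channel $V$ tends to $1$. Data processing gives $n\KL(V\|W|P_n)\ge-(1-o(1))\log(1-c_n)-\log2$, which proves (b).

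Part (c) follows from the definitions. For convexity of $K$, note that $\KL(V\|W|P)-I(P,V)=-H_{PV}(Y)-\E_{PV}[\log W(Y|X)]$ is convex in $V$.
\end{IEEEproof}

Let $\sigma_n(P)$ be the largest probability, over all block estimators, of meeting the distortion level when the codeword has type $P$.

\begin{lemma}[Sensing exponents]\label{lem:se}
The following statements hold.
\begin{enumerate}
\item[(a)] Uniformly over types $P$, $\sigma_n(P)\le e^{-n(G(P)-o(1))}$.
\item[(b)] For any types $P_n\to P$, $1-\sigma_n(P_n)\ge e^{-n(F(P)+o(1))}$.
\item[(c)] For every $P$ there are types $P_n\to P$ with $\sigma_n(P_n)\ge e^{-n(G(P)+o(1))}$ and $1-\sigma_n(P_n)\le e^{-n(F(P)-o(1))}$.
\item[(d)] $G$ is convex and lower semicontinuous, and $G(P)=0$ iff $\bar d(P)\le D$. If $\bar d(P)<D$, then $F(P)>0$. If $G(P)>0$, then $F(P)=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:se}.
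\end{IEEEproof}

Let $\kappa(R)=\min_P\{K(P,R)+G(P)\}$. By the two lemmas, $\kappa$ is nondecreasing, and it is positive for $R>C(D)$. Moreover,
\begin{equation}\label{eq:sandwich}
\kappa(R)\le\Gamma_\spk(R)\le\Gamma_\rc(R)\le R-C(D),\qquad R\ge C(D).
\end{equation}
The first inequality holds because $r-K(P,r)$ is nondecreasing, and the second because $E_\rc\le E_\spk$. For the third, take $r=C(D)$ and a pmf that attains $C(D)$.

\subsection{Converse Proof}\label{sec:conv}
We may assume that the radar uses an optimal estimator. Let $c_m$ and $\sigma_m$ be the probabilities of correct decoding and of successful sensing for message $m$. The identity $c+\sigma-1=c\sigma-(1-c)(1-\sigma)$ gives
\begin{equation}\label{eq:balance}
\M(1-\epsilon_n-\delta_n)=\underbrace{\sum_mc_m\sigma_m}_{\text{Gain}}-\underbrace{\sum_m(1-c_m)(1-\sigma_m)}_{\text{Loss}}.
\end{equation}
No independence between $Y^n$ and $Z^n$ is used here.

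Group the messages into at most $(n+1)^{|\mathcal X|}$ classes by codeword type. A class of type $P$, size $N$, and average correct-decoding probability $c$ contributes $Nc\,\sigma_n(P)$ to the gain and $N(1-c)(1-\sigma_n(P))$ to the loss.

\medskip
\textbf{Subexponential Margins:} By part (a) of both lemmas and the monotonicity of $r-K(P,r)$,
\[
\text{Gain}\le\M\exp\big(-n\kappa(\tfrac1n\log\M)+o(n)\big).
\]
Together with \eqref{eq:balance}, this proves Theorem~\ref{th:line}(c).

\medskip
\textbf{Lower Bound on the Loss:} Now take codes as in Definition~\ref{def:line}, with $\epsilon+\delta=1$ and a rate above $C(D)$. Since $(1-\epsilon)\M\le|\mathcal Y|^n$, we can pass to a subsequence on which $\frac1n\log\M$ converges to some $R>C(D)$. It suffices to prove $\Gamma_\spk(R)\le L_\spk(R)$, and we may assume that the right-hand side is finite. We pass to further subsequences so that the type and rate of each class chosen below converge.

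Since $\sum_mc_m\ge(1-\epsilon)\M$, some class has $Nc\ge\M e^{-o(n)}$. Its rate tends to $R$, and by Lemma~\ref{lem:ch} its limiting type $P_A$ satisfies $I(P_A,W)\ge R>C(D)$. Hence $\bar d(P_A)>D$, and its probability of successful sensing tends to $0$. By Lemma~\ref{lem:ch}(b),
\[
\text{Loss}\ge e^{n(R-E_\spk(P_A,R)-o(1))}.
\]

Since $\sum_m\sigma_m\ge\epsilon\M$, some class has $N\sigma_n\ge\M e^{-o(n)}$. Its rate tends to $R$, and its limiting type $P_B$ satisfies $G(P_B)=0$. Hence $I(P_B,W)\le C(D)<R$, and its probability of correct decoding tends to $0$. By Lemma~\ref{lem:se}(b),
\[
\text{Loss}\ge e^{n(R-F(P_B)-o(1))}.
\]
The left-hand side of \eqref{eq:balance} is at least $2\M e^{-n\rho}$. Therefore
\begin{equation}\label{eq:gain}
\text{Gain}\ge e^{n(R-L_\spk(R)-o(1))}\qquad\text{and}\qquad\text{Gain}\ge\text{Loss}.
\end{equation}

\textbf{The Class with the Largest Gain:} Let $(P,r)$ be the limiting type and rate of the class that contributes most to the gain. Its contribution is at least $e^{-o(n)}\,\text{Gain}$ and at most $e^{n(r-K(P,r)-G(P)+o(1))}$. The first inequality in \eqref{eq:gain} gives
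\[
R-r+K(P,r)+G(P)\le L_\spk(R).
\]
By part (b) of both lemmas, the same class contributes at least $e^{n(r-E_\spk(P,r)-F(P)-o(1))}$ to the loss. The second inequality in \eqref{eq:gain} thus shows that $(P,r)$ is $\spk$-admissible. Hence $\Gamma_\spk(R)\le L_\spk(R)$, as required.

\subsection{Achievability Proof}\label{sec:ach}
Let $R>C(D)$ satisfy $\Gamma_\rc(R)\le L_\rc(R)$, and fix $t\in(0,1)$. We show that $R'=(1-t)R$ is achievable.

\medskip
\textbf{Making the Inequalities Strict:} Since $C>0$ and $D>D_{\min}$, concavity gives $C(D)>0$. So \eqref{eq:sandwich} implies $0<\Gamma_\rc(R)<R$. Choose an $\rc$-admissible pair $(P,r)$ with $r\le R$ such that $\gamma=R-r+K(P,r)+G(P)$ satisfies
\[
(1-t)\gamma<\Gamma_\rc(R),\qquad\gamma<R.
\]
In particular, $r>0$. Put $r'=(1-t)r$.

If $G(P)=0$, put $P'=P$. Convexity gives $K(P,r')\le(1-t)K(P,r)$. If $K(P,r)>0$, then $E_\rc(P,r)=0$, and so $K(P,r')<K(P,r)\le F(P)$. If $K(P,r)=0$, then $r'<I(P,W)$, and so $K(P,r')=0<E_\rc(P,r')$. Either way, \eqref{eq:adm} is strict at $(P',r')$.

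If $G(P)>0$, then $F(P)=0$, so $E_\rc(P,r)\ge G(P)>0$. Put $P'=(1-t)P+t\mathbf 1_{x_0}$. For every $V$ we have $I(P',V)\ge(1-t)I(P,V)$ and $\KL(V\|W|P')\ge(1-t)\KL(V\|W|P)$. With the convexity of $G$, this gives
\[
G(P')\le(1-t)G(P)\le(1-t)E_\rc(P,r)\le E_\rc(P',r').
\]
The last term is positive, so $K(P',r')=0$. By convexity, any decrease of $r'$ strictly increases that term.

In both cases, decrease $r'$ slightly. Since $L_\rc$ is nonincreasing, we obtain $0<r'<R'$ and
\begin{align}
a:=K(P',r')+G(P')&<E_\rc(P',r')+F(P'),\label{eq:s1}\\
\gamma':=R'-r'+a&<\min\{L_\rc(R'),R'\}.\label{eq:s2}
\end{align}
Choose $P_1$ with $E_\rc(P_1,R')>\gamma'$ and $P_3$ with $F(P_3)>\gamma'$, and put $P_2=P'$. Let $P_{i,n}\to P_i$ be the types from Lemma~\ref{lem:se}(c), and write $s_i=\sigma_n(P_{i,n})$.

\medskip
\textbf{Two Codebooks with One Decoder:} Let $r_1=R'$ and $r_2=r'$. For $i=1,2$, draw $N_i=\lceil e^{nr_i}\rceil$ codewords independently and uniformly from the type class of $P_{i,n}$. Let $\hat I$ denote empirical mutual information. Give a codeword $x^n$ in codebook $i$ the weight
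\[
w=\exp\big(n[\hat I(x^n;y^n)-r_i]\big),
\]
and let the decoder pick a message with probability proportional to its weight.

Fix $y^n$, and let $\bar X^n$ be uniform on a type class. Summing over joint types gives
\begin{equation}\label{eq:moment}
\E\big[e^{n\hat I(\bar X^n;y^n)}\big]\le(n+1)^{|\mathcal X|(|\mathcal Y|+1)}.
\end{equation}
So, given the transmitted codeword and the output, the other messages have expected total weight at most $b_n=4(n+1)^{|\mathcal X|(|\mathcal Y|+1)}$. If the transmitted codeword has weight $w$, Jensen's inequality shows that decoding succeeds with probability at least
\[
\frac{w}{w+b_n}\ge\frac{\min\{1,w\}}{1+b_n}.
\]
It therefore fails with probability at most $b_n/(w+b_n)\le b_n\min\{1,1/w\}$. Summing over the conditional types of the output, the ensemble-average success probabilities $\bar c_i$ satisfy
\begin{equation}\label{eq:both}
1-\bar c_i\le e^{-n(E_\rc(P_i,r_i)-o(1))},\qquad\bar c_i\ge e^{-n(K(P_i,r_i)+o(1))}.
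\end{equation}
Fix codebooks and a deterministic decoder for which $T=\sum_mc_m$ is at least $N_1\bar c_1+N_2\bar c_2$. Then $T/N_1\to1$, because $\bar c_1\to1$ and $N_2/N_1\to0$.

\medskip
\textbf{Adding Messages for the Radar:} Put $\xi=e^{-n\rho}$ and $\M=\lfloor T/(\delta+\xi)\rfloor$. Since $\M/N_1\to1/\delta>1$, the number $N_3=\M-N_1-N_2$ is positive for large $n$. Add $N_3$ messages that share one codeword of type $P_{3,n}$ and are never output by the decoder. As $1-\epsilon_n=T/\M$, for large $n$ we have
\begin{equation}\label{eq:round}
\delta+\xi\le1-\epsilon_n\le\delta+\xi+1/\M.
\end{equation}
The left inequality says that $\epsilon_n\le\epsilon-\xi$. With the optimal estimator,
\[
\M(1-\epsilon_n-\delta_n)\ge N_2\big[\bar c_2s_2-(1-\bar c_2)(1-s_2)\big]-N_1(1-\bar c_1)-N_3(1-s_3).
\]
By \eqref{eq:s1}, \eqref{eq:both}, and Lemma~\ref{lem:se}(c), the first term is at least $e^{n(R'-\gamma'-o(1))}$. The other two terms are exponentially smaller, by the choice of $P_1$ and $P_3$. Hence \eqref{eq:round} gives
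\[
\delta_n\le\delta+\xi+1/\M-e^{-n(\gamma'+o(1))}.
\]
By \eqref{eq:s2}, $\gamma'<\min\{\rho,R'\}$, so $\delta_n\le\delta-\xi$ for large $n$. Thus $R'$ is achievable, and we let $t\downarrow0$.

\subsection{Comparison of the Bounds}\label{sec:comp}
The function $L_\rc$ is nonincreasing. It is positive on $[0,C)$, because $F(\mathbf 1_{x_0})>0$. The upper bound in \eqref{eq:sandwich} therefore gives $R_\rc>C(D)$. Taking $V=W$ shows that $L_\rc(R)\le|C-R|^+$, so the lower bound in \eqref{eq:sandwich} gives $R_\rc<C$.

Now assume $C(D)\ge\tilde R(W)$. We claim that, for all $P$ and $r$,
\begin{equation}\label{eq:claim}
\min\{E_\spk(P,r),\ r-C(D)\}\le E_\rc(P,r).
\end{equation}
If $r\le I(P,V_P)$, then
\[
E_\rc(P,r)\ge\KL(V_P\|W|P)+I(P,V_P)-r\ge\KL(V_P\|W|P)\ge I(P,V_P)-C(D)\ge r-C(D).
\]
If $r>I(P,V_P)$, let $V$ attain $E_\rc(P,r)$. Moving $V$ toward $V_P$ does not increase the convex function $\KL(V\|W|P)+I(P,V)$, so we may assume $I(P,V)\le r$. An arbitrarily small further move gives $I(P,V)<r$. Hence $E_\spk(P,r)\le E_\rc(P,r)$, which completes the proof of \eqref{eq:claim}.

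Consider an $\spk$-admissible pair with $R-r+K(P,r)+G(P)<R-C(D)$. It has $K(P,r)+G(P)<r-C(D)$, so by \eqref{eq:claim} it is also $\rc$-admissible. With \eqref{eq:sandwich}, this shows that $\Gamma_\spk(R)=\Gamma_\rc(R)$ for $R\ge C(D)$. This common value is at most $R-C(D)$. By \eqref{eq:claim} with $r=R$, it is therefore at most $L_\rc(R)$ whenever it is at most $L_\spk(R)$. Hence $R_\spk=R_\rc$, and Theorem~\ref{th:line} is proved.

\subsection{Zero-Error Capacities on the Line}
Let $C_0(W')$ be the zero-error capacity of a channel $W'$, that is, the Shannon capacity of its confusability graph \cite{Shannon}. Every finite graph arises in this way.

From a channel $W'$, an input letter $x_0$, and an integer $q\ge2$, we build an ISAC channel as follows. The state is uniform on $\{1,\dots,q\}$ and $d$ is the Hamming distortion. Both terminals observe $Y=Z=(Y',U)$. Here $Y'$ is the output of $W'$, whose noise is independent of $S$. We set $U=S$ if $X=x_0$, and otherwise $U$ is an independent uniform symbol. Note that $D_{\min}=0$.

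\begin{theorem}\label{th:zero}
Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $W''$ be any channel with $k$ inputs and smallest positive transition probability $\omega$. Let $W'$ be its product with a noiseless channel on $\ell>8k/\omega^2$ letters, and let $q=2k\ell$. Then
\[
C_{\epsilon,1-\epsilon}(1/2)=\log\ell+C_0(W'').
\]
\item[(b)] Let $W'$ add a uniform bit to its input modulo $5$. Let $q=100$ and $0<D\le0.005$. Then
\[
C_{\epsilon,\delta}(D)=\begin{cases}
C(D)<\log1.11,&\epsilon+\delta<1,\\
\log\sqrt5,&\epsilon+\delta=1,\\
\log(5/2),&\epsilon+\delta>1.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $b=q^D(1+2(|\mathcal X|-1)/q)$ and $C_0=C_0(W')$. In (b), put $\omega=1/2$. In both cases
\begin{equation}\label{eq:b}
b<\omega e^{C_0}.
\end{equation}
Indeed, in (a) we have $C_0=\log\ell+C_0(W'')$ and $b\le\sqrt{8k\ell}<\omega\ell$. In (b) we have $C_0=\log\sqrt5$ by \cite{Lovasz}, and $b<1.11<\sqrt5/2$. We show that the capacity on the line equals $C_0$.

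\textbf{Converse:} Suppose that $x^n$ has $j$ letters different from $x_0$. For any estimator, the number $B$ of errors in those positions is binomial with parameters $j$ and $1-1/q$. So sensing succeeds with probability at most $q^{nD}\E[q^{-B}]\le q^{nD}(2/q)^j$. The values $c_m$ of messages that share a codeword sum to at most $1$. Summing over all $x^n$, the gain in \eqref{eq:balance} satisfies
\begin{equation}\label{eq:gb}
\text{Gain}\le b^n.
\end{equation}

The sequence $U^n$ is independent of the pair formed by the message and $Y'^n$. We may thus assume that the decoder is a deterministic function of $Y'^n$. Then $c_m<1$ implies $1-c_m\ge\omega^n$. The messages with $c_m=1$ form a zero-error code, so there are at most $e^{nC_0}$ of them. Hence
\[
\text{Loss}\ge\omega^n\sum_{m:\,c_m<1}c_m(1-\sigma_m)\ge\omega^n\big((1-\epsilon)\M-e^{nC_0}-b^n\big).
\]
If $\M\ge e^{nR}$ with $R>C_0$, then by \eqref{eq:b} the loss exceeds $b^n$ for large $n$. By \eqref{eq:balance}, this forces $\epsilon_n+\delta_n>1$.

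\textbf{Achievability:} There are zero-error codes of size $N=e^{n(C_0-o(1))}$ that contain $(x_0,\dots,x_0)$. In (b), translate an optimal code. In (a), take a product code, delete the words whose noiseless component agrees with that of $(x_0,\dots,x_0)$, and insert this word.

Let $\M=\lfloor N/\delta\rfloor$ with $\delta=1-\epsilon$. The additional $\M-N$ messages use $(x_0,\dots,x_0)$ and are never decoded. Then $\epsilon_n=1-N/\M\le\epsilon$ and $\delta_n\le(N-1)/\M\le\delta$.

The two other cases in (b) follow from the discussion after Definition~\ref{def:line}. The bound $C(D)\le\log b$ follows from \eqref{eq:balance} and \eqref{eq:gb}, applied to codes with $\epsilon_n,\delta_n\to0$.
\end{IEEEproof}

In example (b), $L_\spk(R)=\infty$ for $R<\log(5/2)$, so $R_\spk$ exceeds the capacity on the line. The rate condition in Theorem~\ref{th:line}(b) therefore cannot be dropped.

The example also shows an effect of feedback. Let the Tx observe the past outputs. The zero-error feedback capacity of $W'$ is $\log(5/2)$ \cite{Shannon}. Use such a code for half of the messages and $(x_0,\dots,x_0)$ for the other half. This raises the capacity at $\epsilon=\delta=1/2$ from $\log\sqrt5$ to $\log(5/2)$. In contrast, feedback does not help for $\epsilon+\delta<1$ by \cite[Theorem~1]{SW}. It does not help for $\epsilon+\delta>1$ either, by the strong converse for channel coding with feedback \cite{Wolfowitz}.

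\section{Stein's Exponent at All Error Levels}
Now the states are i.i.d.\ $P_S$ under $\mathcal H=0$ and i.i.d.\ $Q_S$ under $\mathcal H=1$. Let $W_0$ and $W_1$ be the resulting channels to the Rx, and $P_{Z|X}$ and $Q_{Z|X}$ those to the radar. The radar decides on $\mathcal H$ from $(X^n,Z^n)$. Its error probabilities under $\mathcal H=0$ and $\mathcal H=1$, averaged over the message, are $\alpha_n$ and $\beta_n$. We assume that $e(P)=\KL(P_{Z|X}\|Q_{Z|X}|P)$ is finite for all $P$. In this section the constraints are asymptotic, as in \cite{AWS}.

\begin{definition}
$C^{\mathrm{St}}_{\epsilon,\delta}(\theta)$ is the supremum of the rates $R$ for which there are codes with $\M\ge e^{nR}$ such that $\varlimsup\epsilon_n\le\epsilon$ under each hypothesis, $\varlimsup\alpha_n\le\delta$, and $\varliminf-\frac1n\log\beta_n\ge\theta$.
\end{definition}

There are three tasks. Task $h\in\{0,1\}$ is decoding under $\mathcal H=h$, and task $2$ is sensing. For a set $\mathcal J\subseteq\{0,1,2\}$, let
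\[
A_{\mathcal J}=\max_P\ \min_{h\in\mathcal J\cap\{0,1\}}I(P,W_h).
\]
The maximum is over all $P$ if $2\notin\mathcal J$, and over the $P$ with $e(P)\ge\theta$ if $2\in\mathcal J$.

\begin{theorem}\label{th:stein}
For $\epsilon,\delta\in[0,1)$ and $0\le\theta\le\max_Pe(P)$,
\[
C^{\mathrm{St}}_{\epsilon,\delta}(\theta)=\begin{cases}
A_{012},&2\epsilon+\delta<1,\\
\min\{A_{01},A_{02},A_{12}\},&\epsilon<\frac12,\ \epsilon+\delta<1\le2\epsilon+\delta,\\
\min\{A_{02},A_{12}\},&\epsilon\ge\frac12,\ \epsilon+\delta<1,\\
A_{01},&\epsilon<\frac12,\ \epsilon+\delta\ge1,\\
\max\big\{A_{01},\min\{A_{02},A_1\},\min\{A_{12},A_0\}\big\},&\epsilon\ge\frac12,\ \epsilon+\delta\ge1,\ 2\epsilon+\delta<2,\\
\min\{A_0,A_1\},&2\epsilon+\delta\ge2.
\end{cases}
\]
No larger $\theta$ is achievable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stein}.
\end{IEEEproof}

Theorem~2 of \cite{AWS} gives the value $A_{012}$ for all $\epsilon+\delta<1$. Its expurgation step accounts for one decoding condition, but the rest of its proof needs that condition under both hypotheses. The next example, whose state distributions are degenerate, shows that the statement itself must change.

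\begin{corollary}\label{cor}
Let $S=\mathcal H$ and $X=(J,B)\in\{0,1,2\}\times\{0,1\}$. Let $Y=B$ if $J\ne S$, and let $Y$ be a uniform bit otherwise. Let $Z$ equal $S$ flipped with probability $1/4$ if $J\ne2$, and let $Z$ be a uniform bit otherwise. For $\theta=\frac12\log3$ and $\epsilon,\delta\in[0,1)$,
\[
C^{\mathrm{St}}_{\epsilon,\delta}(\theta)=\begin{cases}\frac12\log2=A_{012},&2\epsilon+\delta<1,\\ \log2,&2\epsilon+\delta\ge1.\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
The condition $e(P)\ge\theta$ means $\Pr[J=2]=0$. Also, $I(P,W_h)\le(1-\Pr[J=h])\log2$, with equality if $B$ is uniform and independent of $J$. So $A_{012}=\frac12\log2$. Fixing $J=j$ and taking $B$ uniform serves both tasks other than $j$ at rate $\log2$. Hence $A_{01}=A_{02}=A_{12}=A_0=A_1=\log2$.
\end{IEEEproof}

Here $A_{01}=A_0=A_1$, so the compound channel $\{W_0,W_1\}$ by itself satisfies the strong converse. The failure is caused by its interaction with sensing.

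\section{Conclusion and Future Directions}
For an active distortion constraint above its minimum, the strong converse extends to subexponential margins and fails for exponential ones. On the line $\epsilon+\delta=1$ a different capacity appears, which we determined when $C(D)\ge\tilde R(W)$. For smaller $C(D)$ the problem remains open in general, and it contains the zero-error capacity problem. Under Stein's criterion, the exact threshold for the strong converse is $2\epsilon+\delta=1$.

Two further questions are the capacity on the line with feedback, and the Stein region on the boundaries in Theorem~\ref{th:stein} when the constraints hold at every large blocklength.

\appendices
\section{Proof of Lemma~\ref{lem:se}}\label{app:se}
Given $(x^n,z^n)$, the states are independent with pmfs $P_{S|XZ}(\cdot|x_t,z_t)$, and the estimate is fixed.

\medskip
\textbf{Proof of (a):} For any estimator, a joint type $Q$ of $(x^n,Z^n,\hat S^n,S^n)$ has probability at most $e^{-nf(Q)}$, where $f$ is the objective in \eqref{eq:G}. Sum over the types that meet the distortion level.

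\medskip
\textbf{Proof of (b):} Assume $F(P)<\infty$, so that $\dw(P)>D$, and let $Q$ attain $F(P)$. Fix any kernel $T(\hat s|x,z)$, and let $V(s|x,z,\hat s)$ range over the kernels $V\ll P_{S|XZ}$. The minimax theorem and the Gibbs variational formula give
\begin{equation}\label{eq:dual}
\min_{V:\,\E_{QTV}[d]\ge D}\KL(V\|P_{S|XZ}|QT)
=\sup_{\lambda\ge0}\Big\{\lambda D-\sum_{x,z,\hat s}Q(x,z)T(\hat s|x,z)\log\E\big[e^{\lambda d(\hat s,S)}\big|x,z\big]\Big\}\le\Lambda(Q).
\end{equation}
Since $\Lambda(Q)$ is finite, a minimizer exists.

Let $z_x$ attain the outer maximum in the definition of $\dw$, and put $Q^\circ(x,z)=P(x)\mathbf 1\{z=z_x\}$. Fix $\tau\in(0,1)$. We build a joint type with $X$-marginal $P_n$ from two blocks. The second block pairs $\lfloor\tau nP_n(x)\rfloor$ copies of each $x$ with $z_x$. The first block consists of the other positions and has a joint type tending to $Q$. The resulting joint type of $(x^n,Z^n)$ has probability
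\[
\exp\big(-n\Delta((1-\tau)Q+\tau Q^\circ)+o(n)\big).
\]

Take any $z^n$ of this joint type, split the positions into two such blocks, and take any estimate $\hat s^n$. Let $T$ be its conditional type on the first block, and let $V$ be the minimizer in \eqref{eq:dual}. Change the law of the states as follows. On the first block, draw them independently from $V$. On the second block, set each $S_t$ to an allowed state that maximizes $d(\hat s_t,\cdot)$.

Under the new law, the mean per-letter distortion is at least $(1-\tau)D+\tau\dw(P)-o(1)$. By Chebyshev's inequality, the level $D$ is exceeded with probability $1-o(1)$. The divergence of the new law from the true one is at most $n[\Lambda(Q)+\tau\log(1/p_{\min})+o(1)]$, where $p_{\min}$ is the smallest positive value of $P_{S|XZ}$. The $o(1)$ terms are uniform in $z^n$ and $\hat s^n$, because all per-letter distortions and divergences are bounded. Data processing now gives
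\[
\varlimsup-\frac1n\log(1-\sigma_n(P_n))\le\Delta((1-\tau)Q+\tau Q^\circ)+\Lambda(Q)+\tau\log(1/p_{\min}).
\]
Let $\tau\downarrow0$.

\medskip
\textbf{Proof of (c):} Suppose first that $F(P)>0$. If $\dw(P)\le D$, round $P$ down at all letters except one that minimizes $\dw$. The resulting types have $\dw(P_n)\le D$, so $\sigma_n(P_n)=1$.

If $\dw(P)>D$, take any types $P_n\to P$. Given $(x^n,z^n)$ of joint type $Q$, the radar may choose $\lambda$ and use the minimizing letters in the definition of $\Lambda(Q)$. By Chernoff's bound, the smallest conditional probability of excess distortion is at most $e^{-n\Lambda(Q)}$. Summing over $Q$ and using the lower semicontinuity of $\Delta+\Lambda$ gives the bound on $1-\sigma_n(P_n)$.

In both cases $\sigma_n(P_n)\to1$, so the other bound in (c) holds as well.

Suppose next that $F(P)=0$. Only the lower bound on $\sigma_n$ needs proof, and we may assume $G(P)<\infty$. Round a minimizer of \eqref{eq:G} down at all atoms except one of smallest distortion in its support. This gives joint types $Q_n$ that converge to the minimizer and meet the distortion level. Let $P_n$ be their $X$-marginals. Whenever possible, the radar chooses $\hat s^n$ so that $(x^n,z^n,\hat s^n)$ has the joint type prescribed by $Q_n$. The full type $Q_n$ then occurs with probability $e^{-n(G(P)+o(1))}$.

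\medskip
\textbf{Proof of (d):} The objective in \eqref{eq:G} is continuous and convex on a compact set, and the constraints are linear. So $G$ is convex and lower semicontinuous. The objective vanishes exactly when $(X,Z,S)$ has its true law and $\hat S$ is independent of $S$ given $(X,Z)$. Hence $G(P)=0$ iff $\bar d(P)\le D$.

If $\bar d(P)<D$, the per-letter Bayes estimator fails with exponentially small probability by Hoeffding's inequality, and (b) gives $F(P)>0$. Finally, if $F(P)>0$, then (c), (a), and lower semicontinuity give $G(P)=0$.

\section{Proof of Theorem~\ref{th:stein}}\label{app:stein}
Fix $R>0$, and call $\mathcal J$ \emph{feasible} if $A_{\mathcal J}\ge R$. Subsets of feasible sets are feasible. Put $p_0=p_1=1-\epsilon$ and $p_2=1-\delta$. A \emph{cover} is a pmf $\mu$ on the feasible sets such that
\begin{equation}\label{eq:cover}
\sum_{\mathcal J\ni j}\mu(\mathcal J)\ge p_j,\qquad j=0,1,2.
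\end{equation}

\textbf{Codes Yield a Cover:} Suppose that $R$ is achievable, and fix $\eta>0$. Let $P_m$ be the type of codeword $m$. Let $\mathcal J_m$ contain $h\in\{0,1\}$ iff $I(P_m,W_h)\ge R-\eta$, and contain $2$ iff $e(P_m)\ge\theta-\eta$.

Let $K_h$ be the exponent $K$ for the channel $W_h$. By Lemma~\ref{lem:ch}(a) and (c), the messages of type $P$ contribute at most $e^{-n(K_h(P,R)-o(1))}$ to the probability of correct decoding under $\mathcal H=h$. On the compact set $\{P:I(P,W_h)\le R-\eta\}$, this exponent is bounded away from zero. So at least a fraction $p_h-o(1)$ of the messages have $h\in\mathcal J_m$.

For the third task, let
\[
\Upsilon_n=\sum_{t=1}^n\log\frac{P_{Z|X}(Z_t|X_t)}{Q_{Z|X}(Z_t|X_t)}.
\]
For every message $m$,
\[
\Pr[\hat{\mathcal H}=0|\mathcal H=0,m]\le\Pr[\Upsilon_n>n(\theta-\eta/2)|\mathcal H=0,m]+e^{n(\theta-\eta/2)}\Pr[\hat{\mathcal H}=0|\mathcal H=1,m].
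\]
If $2\notin\mathcal J_m$, the first term vanishes uniformly by Chebyshev's inequality. The average of the second term is $e^{n(\theta-\eta/2)}\beta_n\to0$. So at least a fraction $p_2-o(1)$ of the messages have $2\in\mathcal J_m$. As $\eta$ is arbitrary, this also shows that $\theta\le\max_Pe(P)$ is necessary.

Any limit point of the empirical distribution of the sets $\mathcal J_m$ thus satisfies \eqref{eq:cover}. By compactness, for small enough $\eta$ no pmf meets the relaxed conditions of an infeasible set. The limit point is then a cover.

\medskip
\textbf{A Cover Yields Codes:} Let $\mu$ be a cover, and let $0<R'<R$. Assign a fraction $\mu(\mathcal J)+o(1)$ of $\lceil e^{nR'}\rceil$ messages to each feasible $\mathcal J$. Draw their codewords independently and uniformly from a type class within $O(1/n)$ of a pmf that attains $A_{\mathcal J}$.

The Rx maximizes the empirical mutual information. If $h\in\mathcal J$, then under $\mathcal H=h$ the score of the transmitted codeword exceeds $(R+R')/2$ with probability tending to $1$. By \eqref{eq:moment} and Markov's inequality, the probability that another score does so tends to $0$. Hence some codebook has vanishing error probability simultaneously for the finitely many pairs $(\mathcal J,h)$ with $h\in\mathcal J$.

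The radar declares $0$ iff $\Upsilon_n\ge n\theta-n^{2/3}$. Then $\beta_n\le e^{-n\theta+n^{2/3}}$, and the false-alarm probability vanishes on each class with $2\in\mathcal J$. By \eqref{eq:cover}, $R'$ is achievable.

\medskip
\textbf{Existence of a Cover:} The following conditions are necessary.
\begin{enumerate}
\item[(i)] Every singleton is feasible, since each $p_j$ is positive.
\item[(ii)] If $p_i+p_j>1$ for $i\ne j$, then $\{i,j\}$ is feasible.
\item[(iii)] If $p_0+p_1+p_2>1$, then some pair is feasible.
\item[(iv)] If $p_0+p_1+p_2>2$, then $\{0,1,2\}$ is feasible.
\end{enumerate}
They are also sufficient. This is clear if $\{0,1,2\}$ is feasible. Otherwise, write $\{i,j,k\}=\{0,1,2\}$ and distinguish four cases.
\begin{itemize}
\item If all pairs are feasible, (iv) gives $\sum_j(1-p_j)\ge1$. Distribute unit mass over the pairs, with at most $1-p_j$ on the pair that omits $j$.
\item If $\{i,j\}$ is the only infeasible pair, put mass $p_i$ on $\{i,k\}$ and $1-p_i$ on $\{j,k\}$. This is a cover by (ii).
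\item If $\{i,j\}$ is the only feasible pair, put mass $1-p_k$ on it and $p_k$ on $\{k\}$. This is a cover by (ii).
\item If no pair is feasible, (iii) allows mass at least $p_j$ on each singleton $\{j\}$.
\end{itemize}

In terms of $(\epsilon,\delta)$, condition (i) says that $R\le\min\{A_0,A_1\}$. Condition (ii) requires $R\le A_{01}$ if $\epsilon<1/2$, and $R\le\min\{A_{02},A_{12}\}$ if $\epsilon+\delta<1$. Condition (iii) requires $R\le\max\{A_{01},A_{02},A_{12}\}$ if $2\epsilon+\delta<2$. Condition (iv) requires $R\le A_{012}$ if $2\epsilon+\delta<1$. Together these give the six cases of the theorem.

\end{document}
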